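# MINIMIZERS WITHOUT ACTIVE MANIFOLDS: THE JOINT SPECTRAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimizer of a generic semi-algebraic problem lies on an active manifold, relative to which the objective is partly smooth, and it moves smoothly with the data. We show that this picture can fail robustly when the objective is the logarithm of the joint spectral radius of two matrices. For every matrix size $d\ge2$ and every number of variables, we construct a nonempty $C^2$-open set of families of pairs of positive matrices, on a compact convex domain, in which *every* local minimizer has three defects. No finite product attains the joint spectral radius; the objective is not partly smooth; and when one matrix is rescaled, the minimizer extends to no continuous path of critical points. In one variable, the same holds for the global minimizers of an open set of affine families.

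Normal sharpness is the only hypothesis of Lewis's sensitivity theorem that these problems violate. For almost every rescaling it fails only by a logarithmic factor, and the predicted solution path is correct to all orders. A variant of the construction, not involving matrices, shows that no $o(t)$ growth condition can replace normal sharpness in that theorem.

**Key words.** active set, partial smoothness, sensitivity, joint spectral radius, finiteness conjecture, Sturmian word, devil's staircase

**AMS subject classifications.** Primary, 90C31, 49K40; Secondary, 15A60, 37B10

## 1. Introduction.

Suppose we wish to make a linear system as stable as possible, when an adversary may switch at each step between two matrices $A_0$ and $A_1$. The worst-case growth rate is the *joint spectral radius*

$$\rho(A_0,A_1)=\lim_{n\to\infty}\ \max_{w\in\{0,1\}^n}\|A_{w_1}\cdots A_{w_n}\|^{1/n}.$$

A small instance of the resulting design problem is

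$$\min_{s\in\mathbf R}\ \rho\left((1-s)\begin{pmatrix}2&3\\1&2\end{pmatrix},\ s\begin{pmatrix}2&1\\3&2\end{pmatrix}\right).\tag{1.1}$$

The joint spectral radius is the supremum, over all $n$ and all products of length $n$, of the $n$th root of the ordinary spectral radius [2]. A product attaining this supremum is called *spectrum maximizing*. So (1.1) is a minimax problem, and we might expect a few products to be active at a solution and to stay active when the data change a little.

Lewis [14] made such expectations precise. He showed that the objectives in finite minimax, sums of norms, eigenvalue optimization, and spectral abscissa minimization are, under natural conditions, *partly smooth* relative to an active manifold. He then proved that strong critical points of such functions move smoothly on that manifold. For semi-algebraic problems this structure is generic [3, 5]. Particular instances may lack it (see [20]), but almost any linear perturbation restores it.

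We show that the theory does not extend, even generically, from the spectral radius of one matrix to the joint spectral radius of two. At each solution of (1.1), no product is active, and the objective is not partly smooth relative to any manifold. If the second matrix is multiplied by $e^u$, the solution cannot be continued to a continuous path of critical points on any interval of values of $u$. These properties survive *all* small perturbations of the coefficients. Our main result, Theorem 6.1, gives an open set of smooth families with this behavior for any matrix size $d\ge2$ and any number of variables. We make no claim about families outside that set.

The mechanism is as follows. For the pairs we consider, the worst switching sequences use $A_1$ with a well-defined frequency, and the objective is continuously differentiable. Each rational frequency persists on a whole slab of the domain. We arrange that, on each slab, the objective is strictly concave in a direction crossing the slab. Every local minimizer must then have irrational frequency.

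These problems come very close to satisfying the hypotheses in [14]. The points sharing the frequency of a minimizer form a hypersurface, relative to which only normal sharpness fails. For almost every $u$, the objective grows away from this hypersurface at least like $t/\log^\nu(1/t)$, for every $\nu>2$. The perturbed critical points then agree to all orders with the path that the theory would predict, although no continuous selection of them exists.

The closest earlier work concerns the *finiteness conjecture* of Lagarias and Wang [12], that a spectrum maximizing product always exists. Bousch and Mairesse [4] refuted it, and an explicit counterexample appears in [7]. For certain $2$-by-$2$ families $(A_0,tA_1)$, Morris and Sidorov [16] proved that the frequency is a devil's staircase in $t$, with exponentially short steps, and that the counterexamples form a set of Hausdorff dimension zero. Jenkinson and Pollicott [10] found an open set of $2$-by-$2$ pairs generating such staircases; see also [13], and [11] for background.

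In these works the counterexamples are exceptional members of a family. The duality in [16, Prop. 3.4] does exhibit them as minimizers of $\log\rho(A_0,e^xA_1)-\gamma x$ for irrational $\gamma$. There, however, the irrationality is supplied by the data, and any rational $\gamma\in(0,1)$ restores finiteness. We know of no previous open set of problems all of whose minimizers are counterexamples.

Our main tool is a formula for $\log\rho$, proved in section 3. For $2$-by-$2$ matrices, much of its content is in the works just cited. We need arbitrary size and uniform control of derivatives with respect to the matrices, so we give a full proof. It borrows the exchange argument for balanced sequences familiar from queueing and lattice models [6, 1], and the complex contraction method for analyticity of Lyapunov exponents [18, 19].

## 2. Partial smoothness.

Throughout, *smooth* means twice continuously differentiable, and manifolds are smooth. Our variational terminology is that of [17].

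Following [14, Def. 2.7], a function $h$ is *partly smooth* at $x$ relative to a manifold $\mathcal M$ containing $x$ when it has four properties:

- *Restricted smoothness:* $h|_{\mathcal M}$ is smooth near $x$.
- *Regularity:* $h$ is regular, with a subgradient, at all nearby points of $\mathcal M$.
- *Normal sharpness:* $dh(x)(w)+dh(x)(-w)>0$ for each nonzero normal $w$ to $\mathcal M$ at $x$.
- *Subgradient continuity:* $\partial h$ is continuous at $x$ along $\mathcal M$.

For a locally Lipschitz regular function, normal sharpness says that each unit normal $w$ admits a constant $c>0$ with

$$h(x+tw)+h(x-tw)-2h(x)\ge ct\quad\text{for all small }t>0.\tag{2.1}$$

Given a function $p$ on $\mathbf R\times\mathbf R^m$ and a subset $\mathcal Q$ of this space, write $p_u=p(u,\cdot)$ and $\mathcal Q_u=\{x:(u,x)\in\mathcal Q\}$. A local minimizer is *strong* if the function grows at least quadratically around it. For a scalar parameter, [14, Thm. 5.7] gives the following.

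**THEOREM 2.2 (Lewis).** *Let $p$ be partly smooth at each point of a manifold $\mathcal Q$, relative to $\mathcal Q$. Suppose that $(1,0)$ is not normal to $\mathcal Q$ at the point $(u_0,x_0)\in\mathcal Q$, that $x_0$ is a strong local minimizer of $p_{u_0}$ on $\mathcal Q_{u_0}$, and that $0\in\operatorname{ri}\partial p_{u_0}(x_0)$. Then there is a $C^1$ path $\Psi$ with $\Psi(u_0)=x_0$ such that $\Psi(u)\in\mathcal Q_u$ and $0\in\operatorname{ri}\partial p_u(\Psi(u))$ for all $u$ near $u_0$.*

Here $\Psi(u)$ is the locally unique critical point of the *restriction* of $p_u$ to $\mathcal Q_u$. That point exists without normal sharpness [14, Thm. 5.5], and we call $\Psi$ the *predicted path*.

**NOTE 2.3 (differentiable functions).** A $C^1$ function automatically satisfies regularity and subgradient continuity. It satisfies normal sharpness only if the normal space is trivial. Hence it is partly smooth at $x$, relative to some manifold, exactly when it is smooth near $x$.

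## 3. Ordered pairs of matrices.

Fix $d\ge2$. For a pair $A=(A_0,A_1)$ of $d$-by-$d$ matrices and a binary word $w=w_1\cdots w_n$, write $A_w=A_{w_1}\cdots A_{w_n}$. The empty word gives the identity.

**DEFINITION 3.1.** *A real pair $A$ is* ordered *if all entries and all $2$-by-$2$ minors of the two block matrices*

$$\begin{pmatrix}A_0&A_1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}A_1\\A_0\end{pmatrix}$$

*are positive. We denote the set of ordered pairs by $\Omega$.*

The set $\Omega$ is open, and is preserved when either matrix is multiplied by a positive scalar.

*Example* 3.2. If $A_1=A_0^T$, the second block matrix is the transpose of the first. Thus the two integer matrices in (1.1) form an ordered pair. For any $d$, so do the matrix $A_0=(2^{(i+d)j})_{i,j}$ and its transpose, since rescaling columns turns the first block matrix into $(2^{ij})_{i\le d,\,j\le2d}$.

**LEMMA 3.3 (exchange).** *Given $A\in\Omega$ and an integer $q\ge2$, there exists $\eta_q>0$ such that*

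$$(lA_{0w1}z')(l'A_{1w0}z)\ \ge\ e^{\eta_q}\,(lA_{0w0}z)(l'A_{1w1}z')$$

*for all words $w$ of length $q-2$, all nonzero nonnegative row vectors $l,l'$, and all nonzero nonnegative column vectors $z,z'$.*

*Proof.* Let $L$ have rows $l'A_1$ and $lA_0$, and let $R$ have columns $A_0z$ and $A_1z'$, in those orders. By bilinearity, all $2$-by-$2$ minors of $L$ and $R$ are positive. The Cauchy–Binet formula gives $\det(LA_wR)>0$, which is the strict inequality with $\eta_q=0$. Normalizing the four vectors and using compactness completes the proof. □

Let $\mathbf 1$ be the vector of ones, let $\bar z=\mathbf 1/d$, and put $Z(w)=\mathbf 1^TA_w\bar z$. For $\gamma\in[0,1]$ and $\theta\in\mathbf R$, the *mechanical word* $W_n(\gamma,\theta)$ has letters

$$\lfloor\theta+k\gamma\rfloor-\lfloor\theta+(k-1)\gamma\rfloor\qquad(k=1,\dots,n).$$

We measure growth along these words by

$$\Phi_n(\gamma)=\int_0^1\log Z(W_n(\gamma,\theta))\,d\theta,\qquad \varphi(A,\gamma)=\lim_{n\to\infty}\frac{\Phi_n(\gamma)}n.$$

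Let $\mathcal R$ be the set of rationals in $(0,1)$, and let $q(r)$ be the denominator of $r\in\mathcal R$ in lowest terms.

**PROPOSITION 3.4 (expansion).** *For $A\in\Omega$ the limit above exists, and*

$$\varphi(A,\gamma)=a(A)+b(A)\gamma-\sum_{r\in\mathcal R}c_r(A)(\gamma-r)_+$$

*for real-analytic functions $a,b,c_r$ on $\Omega$. On each compact subset of $\Omega$ there are constants $C$ and $\kappa<1$ such that each $c_r$, and its derivatives of order at most three, are bounded by $C\kappa^{q(r)}$.*

*Proof.* Consider the set

$$D=\{z\in\mathbf C^d:\ \mathbf 1^Tz=1,\ \operatorname{Re}(z_j\overline{z_k})>0\text{ for all }j,k\},$$

which is open in the hyperplane $\mathbf 1^Tz=1$. Summing the defining inequalities shows that $\operatorname{Re}z_j\ge0$ and $\|z\|\le1$ on $\operatorname{cl}D$. It follows that $D$ is bounded and star-shaped about the real point $\bar z=\mathbf 1/d$.

For a positive matrix $M$ and $z\in\operatorname{cl}D$, we have $\operatorname{Re}(\mathbf 1^TMz)>0$ and

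$$\operatorname{Re}\big((Mz)_j\overline{(Mz)_k}\big)\ge\sum_iM_{ji}M_{ki}|z_i|^2>0.$$

Hence, for all $A$ in a small complex neighborhood of a given ordered pair, the maps

$$T_i(z)=\frac{A_iz}{\mathbf 1^TA_iz}\qquad(i=0,1)$$

send $D$ into one compact set $D_0\subset D$. The functions $f_i(z)=\log(\mathbf 1^TA_iz)$ are holomorphic in $(A,z)$ and uniformly bounded.

There is a constant $\lambda<1$ such that $\operatorname{diam}f(D_0)\le\lambda\operatorname{diam}f(D)$ for every bounded holomorphic $f:D\to\mathbf C$. Otherwise, Montel's theorem would give a holomorphic $f$ with $\operatorname{diam}f(D_0)=1\ge\operatorname{diam}f(D)$. This is impossible, because $f(D)$ would be an open set containing the compact set $f(D_0)$.

For a word $w$ of length $n\ge2$, put $f=f_{w_1}\circ T_{w_2}\circ\cdots\circ T_{w_{n-1}}$ and

$$G(w)=f(T_{w_n}\bar z)-f(\bar z).$$

This is holomorphic in $A$, and $|G(w)|\le C\lambda^n$ by the previous paragraph. For real $A$,

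$$G(w)=\log\frac{Z(w_1\cdots w_n)\,Z(w_2\cdots w_{n-1})}{Z(w_2\cdots w_n)\,Z(w_1\cdots w_{n-1})}.$$

Deleting the first letter of $W_n(\gamma,\theta)$ gives $W_{n-1}(\gamma,\theta+\gamma)$, and these words have period one in $\theta$. Therefore

$$\Delta_n(\gamma):=\int_0^1G(W_n(\gamma,\theta))\,d\theta=\Phi_n-2\Phi_{n-1}+\Phi_{n-2}.$$

Since $\Phi_0=0$, the limit $\varphi$ exists and equals $\Phi_1+\sum_{n\ge2}\Delta_n$, where $\Phi_1=(1-\gamma)f_0(\bar z)+\gamma f_1(\bar z)$.

The word $W_n(\gamma,\theta)$ changes only at the points $\theta=-k\gamma$ modulo one, for $0\le k\le n$. These points collide only when $\gamma$ is a fraction with denominator at most $n$. Hence $\Delta_n$ and $\Phi_n$ are affine between consecutive such fractions. Changing $\gamma$ by $t$ changes the word on a set of $\theta\in[0,1]$ of measure at most $\sum_{k\le n}k|t|$. So both functions are continuous, and $\Delta_n$ has Lipschitz constant $O(n^2\lambda^n)$. Thus

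$$\Delta_n(\gamma)=a_n+b_n\gamma-\sum_{q(r)\le n}c_{n,r}(\gamma-r)_+,$$

with coefficients holomorphic in $A$ and uniformly $O(n^2\lambda^n)$. Summing over $n$ gives the expansion, with $c_r=\sum_{n\ge q(r)}c_{n,r}$. Cauchy's estimates bound the derivatives. □

The mean number of ones in $W_n(\gamma,\theta)$ is $n\gamma$, so

$$\varphi\big((e^sA_0,e^tA_1),\gamma\big)=\varphi(A,\gamma)+(1-\gamma)s+\gamma t.\tag{3.5}$$

**PROPOSITION 3.6 (a corner at every rational).** *We have $c_r(A)>0$ for all $A\in\Omega$ and $r\in\mathcal R$.*

*Proof.* Let $q=q(r)$ and $n\ge q$. We compute the drop in the derivative of $\Phi_n$ at $r$. Put $\gamma=r+t$ with $|t|<1/(2qn)$, and divide a period of $\theta$ into the $q$ windows $|\theta-j/q|\le1/(2q)$.

In window $j$, the height $\lfloor\theta+k\gamma\rfloor$ is independent of $\theta$ and $t$ unless $j/q+kr$ is an integer. The exceptional indices in $[0,n]$ form a progression $k_0<\cdots<k_N$ with difference $q$. Each exceptional height takes two consecutive values, and we call it *raised* when it takes the larger. This happens exactly when $\theta\ge j/q-kt$.

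Let $E_-$ and $E_+$ be the values of $\log Z$ when none and all of these heights are raised. For $1\le i\le N$, let $L_i$ be the value when just $k_0,\dots,k_{i-1}$ are raised, and let $R_i$ be the value when just $k_i,\dots,k_N$ are raised. The integral over the window has $t$-derivative

$$k_NE_+-k_0E_--q\sum_iL_i\quad(t<0),\qquad k_0E_+-k_NE_-+q\sum_iR_i\quad(t>0).$$

The drop is therefore $q\sum_i(E_++E_--L_i-R_i)$.

Fix $i$. Raising the height at $k_{i-1}$ changes letter $k_{i-1}+1$ from $1$ to $0$. Raising the height at $k_i$ changes letter $k_i$ from $0$ to $1$. The $q-2$ letters between them form a fixed word $w$. Earlier letters depend only on the left group of exceptional heights, and later letters only on the right group. The words giving $E_+,E_-,L_i,R_i$ thus have the respective forms

$$P'0w1V',\qquad P1w0V,\qquad P'0w0V,\qquad P1w1V'.$$

Lemma 3.3 now shows $E_++E_--L_i-R_i\ge\eta_q$.

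The windows contain $n+1-q$ such terms in total, so the drop at $r$ is at least $q(n+1-q)\eta_q$. The same calculation shows that the drop at every other breakpoint is positive. Hence $\Phi_n+q(n+1-q)\eta_q(\gamma-r)_+$ is concave. Dividing by $n$ and taking the limit gives $c_r(A)\ge q\eta_q$. □

In particular, $\varphi(A,\cdot)$ is strictly concave. We call its unique maximizer on $[0,1]$ the *frequency* of $A$.

To relate $\varphi$ to $\rho$ we use the classical theory of Morse and Hedlund, in the following form. A *factor* of a word is a block of consecutive letters.

**THEOREM 3.7 (balanced words).** *Suppose an infinite set $\mathcal L$ of finite binary words contains all factors of its elements, and contains no pair of the form $0w0$, $1w1$. Then there exists $\gamma\in[0,1]$ such that $W_n(\gamma,\theta)\in\mathcal L$ for all $n$ and $\theta$.*

Indeed, $\mathcal L$ is balanced [15, Prop. 2.1.3], and by compactness it contains all factors of some recurrent infinite word. Recurrent balanced words are mechanical, and infinite mechanical words with the same $\gamma$ have the same factors; see [15, sec. 2.1] and [16, Thm. 2.1].

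**THEOREM 3.8 (joint spectral radius).** *Every ordered pair satisfies*

$$\log\rho(A)=\max_{0\le\gamma\le1}\varphi(A,\gamma),$$

*and $\log\rho$ is $C^1$ on $\Omega$. An ordered pair with irrational frequency has no spectrum maximizing product.*

*Proof.* By (3.5) we may assume $\rho(A)=1$. The definitions then give $\varphi(A,\cdot)\le0$.

If $\alpha$ is the least entry of $A_0$, then $Z((w0)^k)\ge(\alpha dZ(w))^k$ for every word $w$. Since $\rho(A)=1$, we deduce $\alpha dZ(w)\le1$. The formula

$$\|z\|=\sup_w\mathbf 1^TA_w|z|$$

therefore defines a norm, depending only on the componentwise absolute value $|z|$, in which $\|A_0\|,\|A_1\|\le1$.

Let $\mathcal L=\{w:\|A_w\|=1\}$. This set contains all factors of its elements. It contains words of every length, since otherwise $\rho(A)<1$. For each $w\in\mathcal L$ there are nonnegative vectors $l$ and $z$, of dual norm and norm one respectively, with $lA_wz=1$. If both $0w0$ and $1w1$ belonged to $\mathcal L$, Lemma 3.3 would give $1\ge e^{\eta_q}$, which is false.

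Theorem 3.7 thus provides a $\gamma$ all of whose mechanical words lie in $\mathcal L$. Since $Z$ is bounded away from zero on $\mathcal L$, we obtain $\varphi(A,\gamma)=0$. This proves the formula. The maximizer is unique, so $\log\rho$ is $C^1$ by Danskin's theorem [17, Thm. 10.31].

Finally, if $A_w$ is spectrum maximizing, then all powers of $w$ lie in $\mathcal L$. Apply Theorem 3.7 to the set of their factors. The resulting $\gamma$ again satisfies $\varphi(A,\gamma)=0$, so it is the frequency of $A$. It also equals the proportion of ones in $w$, which is rational. □

## 4. Sensitivity.

We next study functions with the structure just found. Let $S\subset\mathbf R^m$ be a compact convex set with nonempty interior, and let $a,b,c_r$ now denote smooth functions on $S$. Define

$$\psi(x,\gamma)=a(x)+b(x)\gamma-\sum_{r\in\mathcal R}c_r(x)(\gamma-r)_+,\qquad p(u,x)=\max_{0\le\gamma\le1}\{\psi(x,\gamma)+u\gamma\}.$$

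The one-sided derivatives of $-\psi$ in $\gamma$ are

$$\beta^-(x,\gamma)=\sum_{r<\gamma}c_r(x)-b(x),\qquad\beta^+(x,\gamma)=\sum_{r\le\gamma}c_r(x)-b(x).$$

For irrational $\gamma$ they coincide, and we write $\beta$. The symbol $\nabla$ refers to the variable $x$.

*Assumption* 4.1 (staircase problem).

(i) Each $c_r$ is positive on $S$, and $\|c_r\|_{C^2(S)}\le C\kappa^{q(r)}$ for constants $C$ and $\kappa<1$.

(ii) All the Hessians $\nabla^2\psi(x,\gamma)$ lie in a compact convex set $\mathcal H$ of invertible symmetric matrices, and all the gradients $\nabla\beta^\pm(x,\gamma)$ lie in a compact convex set $\mathcal V$. For all $H\in\mathcal H$ and $v,v'\in\mathcal V$,

$$H_{11}<0,\qquad v_1<0,\qquad\langle v',H^{-1}v\rangle<0,$$

and $H$ is positive definite on $v^\perp$.

This assumption is in force in this section and the next. There are fewer than $q$ elements of $\mathcal R$ with denominator $q$, so the tails $\sum_{q(r)>N}\|c_r\|_{C^2(S)}$ decay exponentially in $N$.

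By strict concavity, the maximum defining $p(u,x)$ is attained at a unique point $\gamma(u,x)$, which we again call the frequency. It depends continuously on $(u,x)$, and is characterized by

$$\beta^-(x,\gamma)\le u\le\beta^+(x,\gamma).\tag{4.2}$$

Here the first inequality is omitted if $\gamma=0$, and the second if $\gamma=1$. By Danskin's theorem $p$ is $C^1$, with

$$\nabla p_u(x)=\nabla\psi(x,\gamma(u,x)).$$

The function $p$ is also lower-$C^2$, so it has the prox-regularity that Hare and Lewis [8] add to partial smoothness. By a *critical point* of $p_u$ we mean a zero of $\nabla p_u$ in $\operatorname{int}S$.

**LEMMA 4.3 (rational frequencies persist).** *If $x\in\operatorname{int}S$ and $\gamma(u,x)=r$ is rational, then $p_u=\psi(\cdot,r)+ur$ on a nontrivial segment that starts at $x$ and is parallel to the first coordinate axis.*

*Proof.* At least one of the inequalities (4.2) is strict or omitted, because $\beta^+-\beta^-=c_r>0$ when $0<r<1$. Both functions $\beta^\pm(\cdot,r)$ are strictly decreasing in $x_1$. If the second inequality is strict or omitted, then (4.2) survives a small increase in $x_1$. Otherwise it survives a small decrease. □

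**THEOREM 4.4 (no active manifold).** *Under Assumption 4.1, let $x_0\in\operatorname{int}S$ be a local minimizer of $p_u$. Then its frequency is irrational, and $p_u$ is not partly smooth at $x_0$ relative to any manifold.*

*Proof.* Suppose the frequency $\gamma_0$ were rational. On the segment given by Lemma 4.3, the function $p_u$ would have zero derivative at $x_0$ and negative second derivative, contradicting minimality.

Thus $\beta(x_0,\gamma_0)=u$. This equation fails at all other points of $S$ on the line through $x_0$ parallel to the first axis, so their frequencies differ from $\gamma_0$. By the intermediate value theorem, points $x^k$ with rational frequency converge to $x_0$.

If $p_u$ were smooth near $x_0$, Lemma 4.3 would give

$$\frac{\partial^2p_u}{\partial x_1^2}(x^k)\le\max_{H\in\mathcal H}H_{11}<0$$

for large $k$. The same bound would hold at $x_0$, again contradicting minimality. Now apply Note 2.3. □

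To study perturbations, we express the parameter in terms of the frequency.

**LEMMA 4.5 (comparing critical points).** *There are constants $0<K_1\le K_2$ with the following property. If $x$ and $x'$ are critical points of $p_u$ and $p_{u'}$, with irrational frequencies $\gamma\le\gamma'$, then*

$$u'-u=\sum_{\gamma<r<\gamma'}c_r(x')-K(\gamma'-\gamma)\quad\text{for some }K\in[K_1,K_2].\tag{4.6}$$

*Proof.* Integrating first in $x$ and then in $\gamma$, and using the convexity of $\mathcal H$ and $\mathcal V$, we obtain

$$0=\nabla\psi(x',\gamma')-\nabla\psi(x,\gamma)=H(x'-x)-(\gamma'-\gamma)v$$

for some $H\in\mathcal H$ and $v\in\mathcal V$. Hence, for some $v'\in\mathcal V$,

$$\beta(x',\gamma)-\beta(x,\gamma)=\langle v',x'-x\rangle=(\gamma'-\gamma)\langle v',H^{-1}v\rangle.$$

Since $u=\beta(x,\gamma)$ and $u'=\beta(x',\gamma')$, we obtain (4.6) with $K=-\langle v',H^{-1}v\rangle$. Compactness gives the bounds on $K$. □

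Let $\Gamma$ be the set of irrational frequencies of critical points, over all real $u$. By (4.6), each $\gamma\in\Gamma$ arises from just one parameter value, which we denote by $U(\gamma)$.

**THEOREM 4.7 (no path of critical points).** *Under Assumption 4.1, let $x_0$ be a critical point of $p_{u_0}$ with irrational frequency, and let $I$ be any nondegenerate interval containing $u_0$. Then there is no continuous map $x:I\to\operatorname{int}S$ such that $x(u_0)=x_0$ and $x(u)$ is a critical point of $p_u$ for all $u\in I$.*

*Proof.* Given such a map, the function $u\mapsto\gamma(u,x(u))$ is continuous and takes each irrational value at most once. It is therefore monotone, by the intermediate value theorem. It is not constant, since its value at $u_0$ is irrational. Its range $J$ is thus a nondegenerate interval, and $U$ is defined and monotone on the irrationals in $J$.

Fix a rational $r$ in the interior of $J$. For irrationals $\gamma<r<\gamma'$ close to $r$, equation (4.6) gives

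$$U(\gamma')-U(\gamma)\ge\min_Sc_r-K_2(\gamma'-\gamma)>0.$$

On the other hand, for large $N$, the interval $J$ contains two consecutive members of the set of fractions with denominator at most $N$. They differ by at least $N^{-2}$. Choose irrationals $\gamma<\gamma'$ between them with $\gamma'-\gamma\ge N^{-2}/2$. Then

$$U(\gamma')-U(\gamma)\le\sum_{q(r)>N}\|c_r\|_{C^2(S)}-\frac{K_1}{2N^2},$$

which is negative for large $N$. So $U$ is not monotone on the irrationals in $J$, a contradiction. □

## 5. Near sharpness.

We now measure how far these problems are from the scope of Theorem 2.2. Fix a critical point $x_0$ of $p_{u_0}$ with irrational frequency $\gamma_0$. For $z=(u,x)\in\mathbf R\times\operatorname{int}S$, define

$$\tau(z)=u-\beta(x,\gamma_0),\qquad g(z)=\psi(x,\gamma_0)+u\gamma_0,\qquad\mathcal Q=\{z:\tau(z)=0\}.$$

**PROPOSITION 5.1 (all hypotheses but one).** *The set $\mathcal Q$ is a hypersurface. Relative to it, $p$ satisfies every hypothesis of Theorem 2.2 except normal sharpness. For $u\ne u_0$, no critical point of $p_u$ lies in $\mathcal Q_u$.*

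*Proof.* The smooth function $\tau$ has gradient $(1,-\nabla\beta)$, and $\nabla\beta\ne0$. So $\mathcal Q$ is a hypersurface to which $(1,0)$ is never normal. By (4.2), it consists of the points with frequency $\gamma_0$, so $p$ agrees on $\mathcal Q$ with the smooth function $g$. Note 2.3 gives regularity and subgradient continuity, and $\operatorname{ri}\partial p_{u_0}(x_0)=\{0\}$.

The gradient $\nabla\psi(x_0,\gamma_0)$ vanishes, and the Hessian is positive definite on the tangent space $\nabla\beta(x_0,\gamma_0)^\perp$. Hence $x_0$ is a strong local minimizer on $\mathcal Q_{u_0}$. Finally, a critical point in $\mathcal Q_u$ forces $u=U(\gamma_0)=u_0$. □

Growth away from $\mathcal Q$ is governed by the function

$$\omega(\ell)=\sum_{|r-\gamma_0|\le\ell}\|c_r\|_{C^2(S)}.$$

If $|\gamma-\gamma_0|\le\ell$, then $\beta^\pm(\cdot,\gamma)$ differs from $\beta(\cdot,\gamma_0)$ by at most $\omega(\ell)$, in both value and gradient. Moreover,

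$$p(z)-g(z)\ge\int_{\gamma_0}^{\gamma}\big(u-\beta^-(x,t)\big)\,dt\qquad(0\le\gamma\le1).$$

Choosing $\gamma=\gamma_0\pm\ell$ according to the sign of $\tau(z)$ gives

$$p(z)-g(z)\ge\ell\big(|\tau(z)|-\omega(\ell)\big)\quad\text{for }0<\ell\le\min\{\gamma_0,1-\gamma_0\}.\tag{5.2}$$

Call an irrational $\gamma\in(0,1)$ *Diophantine* if, for every $\nu>2$, only finitely many $r\in\mathcal R$ satisfy $|\gamma-r|<q(r)^{-\nu}$.

**PROPOSITION 5.3 (typical parameters).** *For almost every $u$, every irrational frequency of a critical point of $p_u$ is Diophantine.*

*Proof.* Fix $\nu>2$. For $r\in\mathcal R$ with denominator $q$, let $J$ be either $(r-q^{-\nu},r)$ or $(r,r+q^{-\nu})$. A fraction in $J$ with denominator $q'$ satisfies $1/(qq')<q^{-\nu}$, so $q'>q$. By (4.6) and the exponential decay of the tails, $U(\Gamma\cap J)$ lies in an interval of length $O(q^{-\nu})$.

These lengths have a finite sum over $r\in\mathcal R$. By the Borel–Cantelli lemma, almost every $u$ lies in only finitely many of the intervals. For such $u$, any $\gamma\in\Gamma$ with $U(\gamma)=u$ lies in only finitely many of the sets $J$. Now take a sequence of exponents $\nu$ decreasing to $2$. □

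**THEOREM 5.4 (near sharpness and near sensitivity).** *Under Assumption 4.1, suppose $\gamma_0$ is Diophantine, and let $\nu>2$.*

(i) *For all $z\in\mathcal Q$ near $(u_0,x_0)$, all unit normals $w$ to $\mathcal Q$ at $z$, and all small $t>0$,*

$$p(z+tw)+p(z-tw)-2p(z)\ge\frac{t}{\log^\nu(1/t)}.$$

(ii) *Let $\Psi$ be the predicted path. If $(u,x)$ is near $(u_0,x_0)$ and $x$ is a critical point of $p_u$, then*

$$\|x-\Psi(u)\|\le\exp\big(-|u-u_0|^{-1/\nu}\big),$$

*where the right-hand side is zero for $u=u_0$.*

*Proof.* Choose $2<\mu'<\mu<\nu$. For small $\ell$, every fraction within $\ell$ of $\gamma_0$ has denominator at least $\ell^{-1/\mu'}$. The decay of the tails then gives

$$\omega(\ell)\le\exp(-\ell^{-1/\mu})\quad\text{for all small }\ell>0.\tag{5.5}$$

For small nonzero $\tau$, taking $\ell=\log^{-\mu}(2/|\tau|)$ in (5.2) yields

$$p-g\ge\frac{|\tau|}{2\log^\mu(2/|\tau|)}.$$

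The gradient of $\tau$ has norm at least one, so $|\tau(z\pm tw)|\ge t/2$ for small $t$. Also $p(z)=g(z)$, and the second difference of $g$ is $O(t^2)$. Since $\mu<\nu$, part (i) follows.

For part (ii), consider the $C^1$ map

$$\Lambda(x,\lambda)=\big(\nabla\psi(x,\gamma_0)-\lambda\nabla\beta(x,\gamma_0),\ \beta(x,\gamma_0)\big).$$

Its derivative at $(x_0,0)$ has the form $\left(\begin{smallmatrix}H&-v\\v^T&0\end{smallmatrix}\right)$, which is invertible because $\langle v,H^{-1}v\rangle\ne0$. So $\Lambda$ has a Lipschitz local inverse. The equation $\Lambda(x,\lambda)=(0,u)$ is the Lagrange system for $p_u$ on $\mathcal Q_u$. Hence $\Psi(u)$ is the $x$-component of $\Lambda^{-1}(0,u)$.

Now let $x$ be a critical point of $p_u$, with $(u,x)$ near $(u_0,x_0)$. Its frequency is $\gamma_0+\lambda$ with $\lambda$ small, by continuity. We have

$$0=\nabla\psi(x,\gamma_0+\lambda)=\nabla\psi(x,\gamma_0)-\int_{\gamma_0}^{\gamma_0+\lambda}\nabla\beta^-(x,t)\,dt.$$

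Together with (4.2), this gives $\|\Lambda(x,\lambda)-(0,u)\|\le2\omega(|\lambda|)$. Applying the local inverse, we deduce

$$|\lambda|\le C\big(|u-u_0|+\omega(|\lambda|)\big),\qquad\|x-\Psi(u)\|\le C\omega(|\lambda|).$$

By (5.5), the first inequality implies $|\lambda|\le2C|u-u_0|$. Substituting in the second, and using (5.5) and $\mu<\nu$, completes the proof. □

When $x_0$ is a local minimizer, part (ii) is not vacuous. It shows that $x_0$ is an isolated critical point, and hence a strict local minimizer. So $p_u$ has local minimizers near $x_0$ for all $u$ near $u_0$. They lie within $O(|u-u_0|^k)$ of $\Psi(u)$ for every $k$, yet by Theorems 4.4 and 4.7, no selection of them is continuous on any interval.

## 6. Minimizing the joint spectral radius.

We can now assemble the main result. Fix $d\ge2$, $m\ge1$, and any ordered pair $B$ of $d$-by-$d$ matrices. Write $x=(s,y)\in\mathbf R\times\mathbf R^{m-1}$, omitting $y$ if $m=1$, and define

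$$F^*(s,y)=e^{\|y\|^2}\big((1-s)B_0,\ sB_1\big),\qquad S=[\delta,1-\delta]\times\{y:\|y\|\le1\}.$$

To any smooth family of pairs $F=(F_0,F_1)$ we associate the objective

$$p_u(x)=\log\rho\big(F_0(x),e^uF_1(x)\big).$$

**THEOREM 6.1 (an open set of unstable problems).** *For each sufficiently small $\delta>0$ there exists $\varepsilon>0$ such that the following holds for every smooth family $F$ with $\|F-F^*\|_{C^2(S)}<\varepsilon$. For every $u_0\in(-1,1)$, every local minimizer $x_0$ of $p_{u_0}$ on $S$ lies in $\operatorname{int}S$ and has these properties:*

(i) *the pair $(F_0(x_0),e^{u_0}F_1(x_0))$ has no spectrum maximizing product;*

(ii) *$p_{u_0}$ is not partly smooth at $x_0$ relative to any manifold;*

(iii) *there is no continuous path of critical points $x(u)$ of $p_u$ with $x(u_0)=x_0$, on any nondegenerate interval containing $u_0$;*

(iv) *relative to some hypersurface through $(u_0,x_0)$, every hypothesis of Theorem 2.2 holds except normal sharpness.*

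*For almost every $u_0\in(-1,1)$, both conclusions of Theorem 5.4 hold at every local minimizer. For a dense set of $u\in(-1,1)$, the function $p_u$ has more than one global minimizer on $S$.*

*Proof.* For small $\varepsilon$, the values of $F$ on $S$ lie in a fixed compact subset of $\Omega$. By Theorem 3.8 and (3.5), the function $p$ has the form studied in section 4, with $\psi(x,\gamma)=\varphi(F(x),\gamma)$. Propositions 3.4 and 3.6 give Assumption 4.1(i).

For the family $F^*$, equation (3.5) gives

$$\psi(x,\gamma)=\|y\|^2+(1-\gamma)\log(1-s)+\gamma\log s+\varphi(B,\gamma).\tag{6.2}$$

Hence $\beta^\pm(x,\gamma)$ is $-\log\frac{s}{1-s}$ plus a bounded function of $\gamma$ alone. The Hessians $\nabla^2\psi$ and the gradients $\nabla\beta^\pm$ therefore lie in the segments

$$\{\operatorname{diag}(-k,2,\dots,2):1\le k\le\delta^{-2}\}\quad\text{and}\quad\{(-k,0,\dots,0):1\le k\le\delta^{-2}\}.$$

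These segments satisfy the conditions in Assumption 4.1(ii). By compactness, so do small compact convex neighborhoods $\mathcal H$ and $\mathcal V$ of them.

The derivative bounds in Proposition 3.4 are summable over $r$. Consequently, as $F\to F^*$ in $C^2(S)$, the corresponding $\nabla^2\psi$ and $\nabla\beta^\pm$ converge uniformly in $(x,\gamma)$. Thus Assumption 4.1(ii) holds for small $\varepsilon$.

We next exclude the boundary. By (4.2) and (6.2), if $\delta\in(0,1/4)$ is small enough, then for $F^*$ and all $|u|\le1$ the frequency is $0$ when $s\le2\delta$ and is $1$ when $s\ge1-2\delta$. Hence

$$\frac{\partial p_u}{\partial s}<0\ \text{ if }s=\delta,\qquad\frac{\partial p_u}{\partial s}>0\ \text{ if }s=1-\delta,\qquad\langle y,\nabla_yp_u\rangle>0\ \text{ if }\|y\|=1.$$

Since $\log\rho$ is $C^1$ on $\Omega$, these inequalities persist for small $\varepsilon$. So all local minimizers on $S$ are interior.

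By Theorem 4.4, every local minimizer has irrational frequency and satisfies (ii). Properties (i), (iii), and (iv) follow from Theorem 3.8, Theorem 4.7, and Proposition 5.1, respectively. Proposition 5.3 gives the assertion for almost every $u_0$.

Finally, if the global minimizer were unique for all $u$ in some interval, then by compactness it would depend continuously on $u$, contradicting (iii). □

Adding a smooth function $f$ to $p_u$ amounts to replacing $F$ by $e^fF$. So, in contrast with the semi-algebraic case, no sufficiently small linear perturbation of the objective restores an active manifold at any local minimizer.

In one variable we can dispense with both nonlinear data and the constraint set.

**COROLLARY 6.3 (affine families).** *Let $B$ be an ordered pair, and let $F$ be any affine family whose coefficients are sufficiently close to those of $s\mapsto((1-s)B_0,sB_1)$. Then for each $u_0\in(-1,1)$ the function $p_{u_0}$ attains its minimum over $\mathbf R$, and every global minimizer has properties* (i)–(iv) *of Theorem 6.1. The global minimizer is nonunique for a dense set of parameters in $(-1,1)$.*

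*Proof.* It suffices to show that every point outside $S$ is worse than some point of $S$. Write $\rho(M)$ for the ordinary spectral radius of a single matrix.

As the coefficients of $F$ approach those of $F^*$, the matrix $F_0(s)/(1-s)$ approaches $B_0$ uniformly on $s\le\delta$. On that half-line, therefore,

$$e^{p_u(s)}\ge\rho(F_0(s))\ge(1-\delta)\rho(B_0)-o(1).$$

On the other hand, $e^{p_u(2\delta)}$ approaches $(1-2\delta)\rho(B_0)$, uniformly for $|u|\le1$, because $F^*$ has frequency $0$ there. The half-line $s\ge1-\delta$ is handled in the same way, using $F_1(s)/s$ and the point $1-2\delta$. □

## 7. Examples.

*Example* 7.1 (integer data). By Example 3.2, Corollary 6.3 applies to problem (1.1). Equation (6.2) gives

$$p_0'(s)=\frac{\gamma(0,s)-s}{s(1-s)}.$$

Each optimal weight $s$ therefore equals its own frequency, and so is irrational. Transposition shows that the objective is symmetric about $s=1/2$, so there are at least two solutions.

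Theorem 6.1 shows that the bound $ct$ in the sharpness condition (2.1) cannot be relaxed to $t/\log^\nu(1/t)$ for any $\nu>2$. If we no longer insist on a joint spectral radius, the same argument rules out every relaxation of this kind.

*Example* 7.2 (no weaker growth suffices). Let $\sigma$ be any nonnegative function with $\sigma(t)/t\to0$ as $t\downarrow0$. Put $\ell(t)=t+\sigma(t)/t$, and fix an irrational $\gamma_0\in(0,1)$. For each $r\in\mathcal R$, choose $t_r\in(0,1]$ such that $\ell(t)<|r-\gamma_0|$ whenever $0<t<t_r$. On $S=[-1,2]$, define

$$a(x)=-x^2/2,\qquad b(x)=x,\qquad c_r(x)=4^{-q(r)}t_r.$$

Assumption 4.1 holds with $\mathcal H=\mathcal V=\{-1\}$. For $u_0=\beta(\gamma_0,\gamma_0)$, the point $x_0=\gamma_0$ is a critical point of $p_{u_0}$ with frequency $\gamma_0$.

If $|r-\gamma_0|\le\ell(t)$, then $t_r\le t$. Hence

$$\omega(\ell(t))\le t\sum_{q\ge2}q4^{-q}<t/2.$$

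For $z\in\mathcal Q$ and a unit normal $w$, we have $|\tau(z\pm tw)|=\sqrt2\,t$, and the second difference of $g$ is $-t^2/2$. Inequality (5.2) therefore gives

$$p(z+tw)+p(z-tw)-2p(z)\ge t\ell(t)-t^2/2\ge\sigma(t)\quad\text{for all small }t>0.$$

All the other hypotheses of Theorem 2.2 hold, by Proposition 5.1. Nevertheless, Theorem 4.7 shows that no continuous path of critical points passes through $x_0$. Thus the linear growth rate in (2.1) cannot be replaced by any $o(t)$ rate in Lewis's theorem, even if we ask only for a continuous path and allow it to leave the manifold.

## REFERENCES

[1] P. Bak and R. Bruinsma, *One-dimensional Ising model and the complete devil's staircase*, Phys. Rev. Lett., 49 (1982), pp. 249–251.

[2] M. A. Berger and Y. Wang, *Bounded semigroups of matrices*, Linear Algebra Appl., 166 (1992), pp. 21–27.

[3] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

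[4] T. Bousch and J. Mairesse, *Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture*, J. Amer. Math. Soc., 15 (2002), pp. 77–111.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[6] B. Hajek, *Extremal splittings of point processes*, Math. Oper. Res., 10 (1985), pp. 543–556.

[7] K. G. Hare, I. D. Morris, N. Sidorov, and J. Theys, *An explicit counterexample to the Lagarias–Wang finiteness conjecture*, Adv. Math., 226 (2011), pp. 4667–4701.

[8] W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251–266.

[9] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990. (For the complex analysis used in Proposition 3.4.)

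[10] O. Jenkinson and M. Pollicott, *Joint spectral radius, Sturmian measures and the finiteness conjecture*, Ergodic Theory Dynam. Systems, 38 (2018), pp. 3062–3100.

[11] R. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, Berlin, 2009.

[12] J. C. Lagarias and Y. Wang, *The finiteness conjecture for the generalized spectral radius of a set of matrices*, Linear Algebra Appl., 214 (1995), pp. 17–42.

[13] P. Laskawiec, *Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices*, arXiv:2406.16680, 2024.

[14] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[15] M. Lothaire, *Algebraic Combinatorics on Words*, Cambridge University Press, Cambridge, UK, 2002.

[16] I. D. Morris and N. Sidorov, *On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices*, J. Eur. Math. Soc., 15 (2013), pp. 1747–1782. Numbering follows arXiv:1107.3506.

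[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] D. Ruelle, *Analyticity properties of the characteristic exponents of random matrix products*, Adv. Math., 32 (1979), pp. 68–80.

[19] H. H. Rugh, *Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory*, Ann. of Math., 171 (2010), pp. 1707–1752.

[20] Y. Wang, J. Ma, and S. Fattahi, *On the absence of identifiable manifolds in finite-max composite optimization*, arXiv:2608.16684, 2026.
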